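# Formulations for the Stable Set Polytope from Overlapping Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a set of nodes a *cell* if its neighbour set contains no stable set of size three. A graph is claw-free when its single nodes are cells, and distance claw-free when its closed neighbourhoods are cells as well. We consider a graph given together with an arbitrary family of cells, which may overlap and may induce any graphs. If the cells cover the nodes, then the weighted stable set problem reduces in polynomial time to the same problem on the cells. Moreover, extended formulations for the cells yield one for the whole graph, at the price of a polynomial factor and a single matching polytope. If in addition every edge lies within a cell, then the matching polytope is not needed. As an application, we classify the classes defined by upper bounds on the stability numbers of the first two neighbourhoods of each node.

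**Keywords:** *Stable set polytope, extended formulation, claw-free graph, matching polytope, three-in-a-tree.*

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ nodes. For $w\in\mathbf Q^V$, the *weighted stable set problem* asks for a heaviest set of pairwise nonadjacent nodes. It amounts to maximizing $w\cdot x$ over the *stable set polytope* $P(G)$, the convex hull of the vectors $\chi^S$ with $S$ stable. An *extended formulation* of $P(G)$ is a linear system whose solution set projects onto $P(G)$. Its *size* is its number of inequalities, and it is *compact* if this number is polynomial in $n$. We write $G_X$ for the subgraph induced by $X$, $\alpha(X)$ for its stability number, and $N_i(v)$ for the set of nodes at distance exactly $i$ from $v$.

Two classical results concern the numbers $\alpha(N_i(v))$. The first treats *claw-free* graphs, those with $\alpha(N_1(v))\le2$ for all $v$. Minty [18] (see also [19]) solved the weighted stable set problem for these graphs by means of Edmonds' matching algorithm [10]. Faenza, Oriolo and Stauffer [12] gave extended formulations for them. By a theorem of Rothvoss [22], no such formulations can be compact.

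The second result is due to Pulleyblank and Shepherd [21]. If the levels $N_i(v)$ around one node of a connected graph all have bounded stability number, then dynamic programming gives a polynomial algorithm and a compact formulation. They showed that this applies to the *distance claw-free* graphs, in which $\alpha(N_1(v))\le2$ and $\alpha(N_2(v))\le2$ for all $v$.

Suppose we know only that each node $v$ has *some* level with stability number at most two, at a distance which depends on $v$. Does it suffice to understand the balls enclosed by these levels? More generally, call $A\subseteq V$ a *cell* if $\alpha(N(A))\le2$, where $N(A)$ is the set of nodes outside $A$ with a neighbour in $A$. Is a graph which is covered by tractable cells itself tractable?

We show that it is. Let a family of cells be given, and suppose that the stable set polytope of each has a formulation of size at most $\sigma$.

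(1) *If the cells cover $V$, then the weighted stable set problem for $G$ reduces in polynomial time to the same problem for the cells. Also, $P(G)$ has a formulation consisting of a system of size $O(n^{33}\sigma)$ and the matching polytope of one graph with $O(n^2)$ nodes* (Theorem 5.4).

(2) *If in addition each edge has both ends in one of the cells, then $P(G)$ has a formulation of size $O(n^{13}\sigma)$* (Theorem 5.2).

Single nodes as cells give Minty's theorem. Closed neighbourhoods give the compactness theorem for distance claw-free graphs. Our exponents are much worse than the known ones in these two cases, and we have not tried to optimize them. The bound two in the definition of a cell cannot be raised to three in (1) unless $P=NP$.

The closest recent work proceeds by excluding induced subgraphs. The problem is quasi-polynomial when a fixed subdivided claw is excluded [14]. Chudnovsky and Rzążewski [5] showed that it is polynomial when a fixed complete bipartite graph is excluded too. If the line graph of a subdivided claw is also excluded, there is a tree decomposition whose bags have bounded stability number [9], [16]. None of these hypotheses is available to us. For instance, the graphs covered by bipartite cells include all bipartite graphs and all claw-free graphs.

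The main step is a structure theorem, which extends in a coarse form the decompositions of claw-free graphs in [6] and [11]. In Section 3 we show that the triangle of each sufficiently deep net lies in a clique to which a new node can be attached without destroying any cell. For claw-free graphs, cliques arising from nets are used in [11] and [25]. After attaching the new nodes, we apply the three-in-a-tree theorem [7] once. In Section 4 we treat the resulting pieces by dynamic programming. Section 5 contains the formulations and returns to distance levels.

## 2 Cells

We write $N[X]=X\cup N(X)$ and $X+v=X\cup\{v\}$. Two node sets *touch* if they intersect or are joined by an edge. Otherwise they are *separated*. We use the same words for single nodes. A *clique cutset* is a clique, possibly empty, whose deletion leaves a disconnected graph.

Throughout, $\mathcal A$ is a given *cell cover* of $G$, that is, a family of cells with union $V$. It is part of the input to our algorithms. If $A$ is a cell, then so is each component of $A$, and $A\cap X$ is a cell of $G_X$. For $D\subseteq A$, the polytope $P(G_D)$ is a face of $P(G_A)$, so algorithms and formulations for $A$ serve for $D$. We may therefore assume that the members of $\mathcal A$ are connected, and we may restrict $\mathcal A$ to any induced subgraph.

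A node set is *long* if it is connected and is contained in no member of $\mathcal A$. This property is unaffected by restriction to an induced subgraph containing the set. Any connected superset of a long set is long.

**Lemma 2.1** *A long set which touches $A\in\mathcal A$ meets $N(A)$. Hence no member of $\mathcal A$, and no node, touches three pairwise separated long sets.*

**Proof:** A connected set which avoids $N(A)$ either lies in $A$ or is separated from $A$. Thus three sets as described would give a stable set of size three in $N(A)$. For a node, use a member containing it. □

A *net* consists of a triangle $t_1t_2t_3$ and disjoint long sets $L_1,L_2,L_3$, called *legs*, such that $t_i\in L_i$ and the only edges between different legs are those of the triangle. The net is *deep* if each $L_i$ contains two separated long sets $F_i$ and $R_i$ with $t_i\in F_i$.

**Lemma 2.2** *Given a net, let $t_i\in A\in\mathcal A$. Then $N(A)\cap L_j=\{t_j\}$ for $j\ne i$. If the net is deep, then $R_i$ is separated from $A$. In particular, if every edge lies in a member of $\mathcal A$, then there is no net.*

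**Proof:** Let $i=1$. Each leg touches $A$ and so meets $N(A)$. Choose any $b_j\in L_j\cap N(A)$ for $j=1,2,3$. As $b_1\neq t_1$, it is adjacent to neither $b_2$ nor $b_3$. Hence $b_2b_3\in E$, which forces $b_2=t_2$ and $b_3=t_3$. In particular, $A$ does not contain the edge $t_1t_2$.

If $R_1$ touched $A$, then $N(A)$ would contain a stable set formed by $t_2$, a node of $F_1$ and a node of $R_1$. □

## 3 Deep Nets

In this section $G$ has no clique cutset. An *augmentation* of $G$ is a graph $G^+$ obtained by adding a stable set $Z$ of new nodes such that:

- the neighbours of each $z\in Z$ form a clique with at least three nodes;
- every member of $\mathcal A$ is still a cell in $G^+$.

The members of $\mathcal A$ and the sets $\{z\}$, $z\in Z$, form a cell cover of $G^+$. Long sets of $G$ remain long, so the results of Section 2 apply in $G^+$.

**Lemma 3.1** *Let $t_1t_2t_3$ be the triangle of a deep net of $G$. In any augmentation $G^+$, the set $N[t_1]\cap N[t_2]\cap N[t_3]$ is a clique $K$. Moreover, $N(A)-K$ is a clique for each $A\in\mathcal A$ which meets $K$.*

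**Proof:** We work in $G^+$, and $\{i,j,l\}=\{1,2,3\}$. Choose any $A_i\in\mathcal A$ containing $t_i$. By Lemma 2.2 we may enlarge $R_i$ to a component of $L_i-N[A_i]$. Some $p_i\in L_i\cap N(A_i)$ has a neighbour in $R_i$. Set
$$S_i=R_i+p_i,\qquad B_i=A_i\cup S_i .$$
These sets are long. Lemmas 2.1 and 2.2 show that $S_j$ is separated from $B_i$. Since $p_i$ and $t_j$ are nonadjacent nodes of $N(A_i)$, we have:

(3) A node of $N(A_i)-N[t_j]$ lies in $N[p_i]$.

Since $S_i,S_j,B_l$ are pairwise separated, we also have:

(4) A node which touches $S_i$ and $S_j$ is separated from $B_l$.

For now define $K=N[A_1]\cap N[A_2]\cap N[A_3]$. Let $O$ be the set of nodes lying in at least two of the $A_i$. An *$ij$-bridge* is a node outside $O$ which lies in $N[A_i]\cap N[A_j]$ but not in $N[A_l]$.

(5) An $ij$-bridge is adjacent to $p_i$ and $p_j$, and is separated from $R_i$, $R_j$ and $B_l$.

To see this, let $u$ be a $12$-bridge. As $u\notin O$, we may assume $u\notin A_1$. By (3), $u\in N[p_1]$. Thus $u\notin A_2$, and (3) gives $u\in N[p_2]$. Since $p_1,p_2$ are nonadjacent, $u$ is adjacent to both. By (4) it is separated from $B_3$. The long sets $R_1$, $S_2$, $A_1\cup B_3$ are pairwise separated and $u$ touches the last two. So $u$ is separated from $R_1$, and likewise from $R_2$.

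(6) The bridges form a clique, and so does $K-O$.

Two $12$-bridges lie in $N(A_1)-N[t_3]$, and so are adjacent. If a $12$-bridge $u$ and a $13$-bridge $u'$ were nonadjacent, then $p_1$ would touch the pairwise separated long sets $R_1$, $S_2+u$, $S_3+u'$. This proves the first assertion.

Say that $v\in K-O$ has *type $i$* if $v\in A_i$ or $v$ touches $S_i$. By (4), and since $A_i$ is separated from $S_j$, such a node has at most one type. Given two nodes of $K-O$, choose $i$ which is the type of neither. Both nodes lie in $N(A_i)-N[p_i]$, and so are adjacent. This proves (6).

(7) $O$ is empty.

Suppose that $X$ is a component of $O$. Then $X\subseteq V$, and $X$ is separated from $S_1,S_2,S_3$. As $G$ has no clique cutset, $N(X)$ is not a clique. Each of its nodes is a bridge or lies in $K-O$. By (6) and symmetry, $N(X)$ contains a $12$-bridge $u$ and a node $v\in K-O$ which are nonadjacent. We may assume that $v$ is not of type 2.

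The set $X$ is separated from $B_3$, since otherwise $u$ touches the pairwise separated long sets $S_1$, $S_2$, $X\cup B_3$. Each of the following cases now contradicts Lemma 2.1.

- If $v$ touches $R_1$, then $v$ touches $R_1$, $B_3$ and $(S_2\cup X)+u$.
- If $v$ touches $p_1$ but not $R_1$, then $p_1$ touches $R_1$, $S_2+u$ and $B_3+v$.
- If $v$ does not touch $S_1$, then $u$ touches $S_1$, $S_2$ and $(B_3\cup X)+v$.

This proves (7). Thus $K$ is a clique containing the triangle, and so $K=N[t_1]\cap N[t_2]\cap N[t_3]$. In particular $K$ does not depend on the choice of the $A_i$.

Now let $A\in\mathcal A$ meet $K$, and suppose that $u,u'\in N(A)-K$ are distinct and nonadjacent. Suppose first that $A$ meets the triangle, say in $t_1$. We may take $A_1=A$. Each of $t_2,t_3$ is adjacent to $u$ or $u'$. Neither $u$ nor $u'$ is adjacent to both, as they lie outside $K$. So both are bridges, contrary to (6).

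Hence $t_1,t_2,t_3\in N(A)$, and each $t_i$ is adjacent to $u$ or $u'$. We may assume that $u$ is adjacent to $t_1$ and $t_2$. Then $u$ is a $12$-bridge and $u'$ is adjacent to $t_3$. By (6), $u'$ is not a bridge, so it is adjacent to neither $t_1$ nor $t_2$.

As $u$ touches the long sets $S_1$, $S_2$ and $A\cup B_3$, the set $A$ touches $S_1$ or $S_2$, say $S_1$. Any node of $S_1\cap N(A)$ is adjacent to $u$, for otherwise it forms a stable set with $u$ and $t_3$. By (5), $S_1\cap N(A)=\{p_1\}$, and so $A$ is separated from $R_1$. It is also separated from $S_3$, since a node of $S_3\cap N(A)$ would form a stable set with $p_1$ and $t_2$.

The distinct nodes $p_1,t_2,u'$ lie in $N(A)$, so $u'$ is adjacent to $p_1$. Therefore $u'\notin A_3$, and (3) gives $u'\in N[p_3]$. By (4), $u'$ is separated from $B_2$. If $u'$ touches $R_1$, then it touches $R_1$, $S_3$ and $A\cup B_2$. If it does not, then $p_1$ touches $R_1$, $S_2+u$ and $S_3+u'$. Both cases contradict Lemma 2.1. □

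We next recall a notion from [7]. An *extended strip decomposition* $(H,\eta)$ of a graph consists of a simple graph $H$ and a partition of the graph's nodes into possibly empty classes $\eta(p)$, $\eta(e)$, $\eta(\Delta)$. These are indexed by the nodes $p$, edges $e$ and triangles $\Delta$ of $H$. For each end $p$ of $e$ there is an *interface* $\eta(e,p)\subseteq\eta(e)$, and the following hold.

- For distinct edges $e,f$ at $p$, each node of $\eta(e,p)$ is adjacent to each node of $\eta(f,p)$.
- Any other edge between different classes joins some $\eta(e,p)$ to $\eta(p)$, or joins $\eta(e,p)\cap\eta(e,q)$ to $\eta(\Delta)$, where $e=pq$ is an edge of $\Delta$.

The *particles* are the sets $\eta(p)$, the sets $\eta(\Delta)$, and the following four sets for each edge $e=pq$:
$$\begin{aligned}
J(e,\emptyset)&=\eta(e)-\eta(e,p)-\eta(e,q),\\
J(e,p)&=\eta(p)\cup(\eta(e)-\eta(e,q)),\\
J(e,q)&=\eta(q)\cup(\eta(e)-\eta(e,p)),\\
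J(e,pq)&=\eta(p)\cup\eta(q)\cup\eta(e)\cup\textstyle\bigcup_{\Delta\ni e}\eta(\Delta).
\end{aligned}$$
We use the three-in-a-tree theorem in the form recorded in [2, Theorem 5].

**Theorem 3.2 (Chudnovsky, Seymour [7])** *Given a graph and a set $Z$ of at least two nodes, one can find in polynomial time either an induced tree containing at least three nodes of $Z$, or an extended strip decomposition with the following properties. All interfaces are nonempty, $\eta(p)\neq\emptyset$ for each isolated node $p$ of $H$, and $\{z\}$ is an interface for each $z\in Z$.*

**Theorem 3.3** *Let $G$ have no clique cutset, and let a cell cover be given. In polynomial time one can find an extended strip decomposition of $G$ in which $H$ has $O(n)$ nodes and edges, and for each particle $J$ a union $Y$ of at most two cliques, such that $G_{J-Y}$ has no deep net.*

**Proof:** Start with $Z=\emptyset$ and consider the triangles $t_1t_2t_3$ of $G$ in turn. If some node of $Z$ is adjacent to all three $t_i$, do nothing. Otherwise $K=N[t_1]\cap N[t_2]\cap N[t_3]$ lies in $V$. Add a new node with neighbour set $K$, provided that the result is an augmentation.

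This proviso holds whenever the triangle belongs to a deep net. Indeed, $K$ is then a clique by Lemma 3.1. A new stable triple in some $N(A)$ would require $A$ to meet $K$ and $N(A)-K$ to contain two nonadjacent nodes, which the lemma excludes. So in the final graph $G^+$:

(8) The triangle of each deep net of $G$ lies in $N(z)$ for some $z\in Z$.

Each node of $V$ lies in a member of $\mathcal A$, and so has at most two neighbours in $Z$. Hence $|Z|\le n$. If $|Z|\le2$, let $H$ be a single node and apply (8).

Suppose then that $|Z|\ge3$. In an induced tree of $G^+$, nodes of $Z$ have degree at most one. If such a tree contained three of them, deleting some node $c\in V$ would put them in different components of the tree. Choose $A\in\mathcal A$ containing $c$. Each of these three components touches $A$ and is not contained in $A$, so it meets $N(A)$. This is impossible, since $A$ is a cell of $G^+$.

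Theorem 3.2 therefore gives a decomposition $(H,\eta)$ of $G^+$, and its nonemptiness conditions show that $H$ has $O(n)$ nodes and edges. Let $I_p$ be the union of the interfaces at $p$.

Each $I_p$ contains at most one node of $Z$. For two such nodes are nonadjacent, and so lie in the same set $\eta(e,p)$. Each of them alone is an interface, necessarily of $e$. Then both interfaces of $e$ are single nodes, a contradiction.

If $p$ is isolated in $H$, then no node of $Z$ touches $\eta(p)$. Every other particle is contained in some $J(e,pq)$. The neighbour set of $J(e,pq)$ lies in $I_p\cup I_q$, and so does any node of $Z$ inside $J(e,pq)$. Thus at most two nodes of $Z$ touch any particle. Let $Y$ be the union of their neighbour sets. The result follows from (8) on restricting $\eta$ to $V$. □

## 4 Dynamic Programming without Deep Nets

We now allow $G$ to have clique cutsets. The following procedure is a version of Gyárfás' path argument [15], with pieces of cells in place of nodes. It builds a rooted forest of connected sets called *regions*, each with an *entry node*. The roots are the components of $G$, and the entry node of a root is any of its nodes.

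> Algorithm: **GROW**
> For each unprocessed long region $U$, with entry node $s$:
> 1. Let $C$ be a maximal connected subset of $U+s$ which contains $s$ and lies in a member of $\mathcal A$.
> 2. Set $W=N(C)\cap U$.
> 3. Make each component of $U-C-W$ a child of $U$, with one of its neighbours in $W$ as entry node.

Since $U+s$ is long, $W$ is nonempty. Since $U$ is connected, every child has a neighbour in $W$. The sets $W$ and the regions which are not long are nonempty and pairwise disjoint, so there are at most $n$ regions. The maximality of $C$ gives:

(9) $C+v$ is long for each $v\in W$. If $C\subseteq A\in\mathcal A$, then $W\subseteq N(A)$. In particular $\alpha(W)\le2$.

**Theorem 4.1** *Let $U$ be a long region. If $G$ has no net, then $\alpha(N(U))\le10$. If $G$ has no deep net, then $\alpha(N(U))\le26$.*

**Proof:** Let $U_0,U_1,\ldots,U_m=U$ be the path from a root to $U$, and let $s_i$ be the entry node of $U_i$. Let $C_i,W_i$ be the sets formed in processing $U_{i-1}$. Thus $s_{i-1}\in C_i$ and $s_i\in W_i$. Write $C_{a,b}=C_a\cup\cdots\cup C_b$. The construction has the following properties.

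- $U_i$ is separated from $C_{1,i}$, and $N(U)\subseteq W_1\cup\cdots\cup W_m$.
- The sets $C_i$ are disjoint, and nonconsecutive ones are separated.
- Every edge between $C_i$ and $C_{i+1}$ has the end $s_i$.
- $C_{a,b}$ is long whenever $a<b$, by (9).

Suppose that $v\in W_j\cap N(U)$, where $3\le j\le m-3$. Then $v\notin C_{1,m}$. As $v\in U_{j-1}$, it is separated from $C_{1,j-1}$. It touches $C_{1,j}$ and $U$, so by Lemma 2.1 it is separated from $C_{j+2,m}$.

Let $C_j\subseteq A\in\mathcal A$. Then $N(A)$ contains $v$, $s_j$ and a node of $C_{1,j-1}$. The last is adjacent to neither of the first two, so $v$ is adjacent to $s_j$.

Let $Q$ be an induced path from $s_{j-1}$ to $s_{j+1}$ in $C_{j,j+1}+s_{j+1}$. It passes through $s_j$. Let $t$ and $t'$ be the first and last neighbours of $v$ on $Q$. Let $Q_1$ be the subpath from $s_{j-1}$ to $t$, and $Q_2$ the subpath from $t'$ to $s_{j+1}$. Set
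$$L_1=C_{1,j-1}\cup Q_1,\qquad L_2=Q_2\cup C_{j+2,m},\qquad L_3=U+v .$$
If $t=t'$, then $t$ touches the pairwise separated long sets $L_1-t$, $L_2-t$, $L_3$. If $t,t'$ are distinct and nonadjacent, then $v$ touches the pairwise separated long sets $L_1,L_2,U$. Hence $tt'v$ is a triangle, and it forms a net with legs $L_1,L_2,L_3$.

Thus if $G$ has no net, then $N(U)$ lies in five of the sets $W_j$, and $\alpha(N(U))\le10$.

Suppose now that $5\le j\le m-9$. Keep $L_1$, and replace the other two legs by
$$Q_2\cup C_{j+2,j+6}\qquad\text{and}\qquad U\cup\{v,s_m\}\cup C_{m-1,m}.$$
This is again a net, because $j+6\le m-3$ and $s_m\in U_{m-1}$. It is deep, as shown by
$$\begin{aligned}
F_1&=C_{j-1}\cup Q_1, & R_1&=C_{1,j-3},\\
F_2&=Q_2\cup C_{j+2,j+3}, & R_2&=C_{j+5,j+6},\\
F_3&=U+v, & R_3&=C_{m-1,m}.
\end{aligned}$$
So if $G$ has no deep net, then $N(U)$ lies in thirteen of the sets $W_j$. □

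We obtain a dynamic program in each of two situations.

(10) $G$ has no net. Set $Y=\emptyset$ and $d=12$.

(11) $Y$ is a given union of at most two cliques, and $G-Y$ has no deep net. Set $d=30$.

Run **GROW** on $G-Y$. By Theorem 4.1 and (9), each long region satisfies $\alpha(Y\cup N(U)\cup W)\le d$.

The *subproblems* are a root problem, with node set $V$, and the pairs $(U,T)$, where $U$ is a long region and $T\subseteq Y\cup N(U)$ is stable. The node set of $(U,T)$ is $U-N[T]$. Each subproblem has *branches* $\beta$, and each branch consists of a stable set $T_\beta$ and a list of *parts*.

- The root problem has a branch for each stable $T_\beta\subseteq Y$. Its parts are the sets $U-N[T_\beta]$, where $U$ is a root region.
- The pair $(U,T)$ has a branch for each stable $T_\beta\subseteq W-N[T]$. Its parts are $(C\cap U)-N[T\cup T_\beta]$ and the sets $U'-N[T\cup T_\beta]$, where $U'$ is a child of $U$.

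A part arising from a long region $U'$ is the node set of the subproblem $(U',(T\cup T_\beta)\cap(Y\cup N(U')))$, where $T=\emptyset$ at the root. We identify the part with this subproblem. Every other part lies in a member of $\mathcal A$, and we call it a *piece*.

In each branch, $T_\beta$ and the parts are pairwise separated. The stable sets of a subproblem are exactly the sets obtained by choosing a branch $\beta$ and adding to $T_\beta$ a stable set of each part. So if $f$ denotes the maximum weight of a stable set, each subproblem $\pi$ satisfies
$$f(\pi)=\max_{\beta\text{ a branch of }\pi}\Big(w(T_\beta)+\sum_{D\text{ a part of }\beta}f(D)\Big).\tag{12}$$
For a fixed $U$ there are $O(n^d)$ choices of $T\cup T_\beta$. Hence there are $O(n^{d+1})$ branches and parts in all, and (12) reduces the problem for $G$ in polynomial time to problems on the cells.

## 5 The Extended Formulation

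From now on, $\sigma\ge1$ is such that each $P(G_A)$, $A\in\mathcal A$, has a formulation of size at most $\sigma$. We use a standard device of Balas [1]. If a nonempty polytope $P$ has a formulation of size $\sigma$, then multiplying its right-hand sides by a variable $\lambda\ge0$ expresses the condition $y\in\lambda P$ with $\sigma$ inequalities. Vectors indexed by subsets of $V$ are extended by zeros.

### 5.1 The Compact Part

We turn (12) into a linear system in the manner of Martin, Rardin and Campbell [17].

**Proposition 5.1** *In situations (10) and (11), $P(G)$ has a formulation of size $O(n^{d+1}\sigma)$.*

**Proof:** Take a variable $\nu_\beta\ge0$ for each branch, and a vector $y^{\beta,D}\in\nu_\beta P(G_D)$ for each piece $D$ of $\beta$. Impose
$$\begin{aligned}
\sum_{\beta\text{ a branch of the root}}\nu_\beta&=1,\\
\sum_{\beta\text{ a branch of }\pi}\nu_\beta&=\sum_{\beta\text{ having }\pi\text{ as a part}}\nu_\beta\quad\text{for each other subproblem }\pi,\\
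x&=\sum_\beta\nu_\beta\chi^{T_\beta}+\sum_{\beta,D}y^{\beta,D}.
\end{aligned}\tag{13}$$
A stable set $S$ selects one branch at the root, and then one at each subproblem which it reaches. Setting $\nu_\beta=1$ and $y^{\beta,D}=\chi^{S\cap D}$ on these branches, and zero elsewhere, gives a solution with $x=\chi^S$.

Conversely, take any solution and any $w$. For a branch $\beta$ of $\pi$, (12) gives $w(T_\beta)+\sum_D f(D)\le f(\pi)$. Multiply by $\nu_\beta$ and sum over all branches. By (13), the terms for the subproblems other than the root cancel. Since $w\cdot y^{\beta,D}\le\nu_\beta f(D)$, we obtain $w\cdot x\le f(V)$. Hence $x\in P(G)$. □

With Lemma 2.2, this proves (2).

**Theorem 5.2** *If $\mathcal A$ is a cell cover and every edge lies in one of its members, then $P(G)$ has a formulation of size $O(n^{13}\sigma)$.*

### 5.2 The Matching Part

Let $(H,\eta)$ be an extended strip decomposition of $G$. We need a polyhedral form of the reduction to matching in [4]. Form $H^*$ from $H$ by adding, for each edge $e=pq$, a node $e^*$ adjacent to $p$ and $q$. Let $M(H^*)$ be its matching polytope. To each particle $J$ we assign an affine function $\lambda_J$ of $\mu\in M(H^*)$. Here $\delta(p)$ is the set of edges of $H^*$ at $p$.

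| $J$ | $\lambda_J(\mu)$ |
|---|---|
| $J(e,pq)$ | $\mu_{pq}$ |
| $J(e,p)$ | $\mu_{e^*p}$ |
| $J(e,\emptyset)$ | $1-\mu_{pq}-\mu_{e^*p}-\mu_{e^*q}$ |
| $\eta(p)$ | $1-\mu(\delta(p))$ |
| $\eta(\Delta)$ | $1-\mu(E(\Delta))$ |

**Proposition 5.3** $P(G)=\{\sum_J y^J:\ \mu\in M(H^*),\ y^J\in\lambda_J(\mu)P(G_J)\text{ for each particle }J\}$.

**Proof:** At the incidence vector of a matching, each $\lambda_J$ is 0 or 1. Call $J$ *selected* if it is 1. Exactly one of the four particles of each edge is selected. Each class $\eta(p)$ or $\eta(\Delta)$ is included in exactly one selected particle. So the selected particles are disjoint.

They are also pairwise separated. Suppose that a selected particle $J$ contains a node of $\eta(e,p)$, where $e=pq$. Then $p$ is matched to $q$ or $e^*$. Hence $\eta(p)\subseteq J$, and no selected particle meets another interface at $p$. If the node also lies in $\eta(e,q)$, then $J=J(e,pq)$, which contains $\eta(\Delta)$ for each $\Delta\ni e$. This accounts for all edges between classes.

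Conversely, let $S$ be stable. For each $e=pq$, choose $pq$ if $S$ meets both interfaces of $e$. Choose $e^*p$ if it meets only $\eta(e,p)$, and $e^*q$ if it meets only $\eta(e,q)$. As $S$ meets at most one interface at each node of $H$, the chosen edges form a matching. Its selected particles cover $S$.

It follows that for every $w$,
$$f(V)=\max\Big\{\sum_J\lambda_J(\mu)f(J):\ \mu\in M(H^*)\Big\}.\tag{14}$$
Thus every linear function has the same maximum over the two polytopes in the statement. □

**Theorem 5.4** *Let $G$ be given with a cell cover $\mathcal A$.*

*(a) The weighted stable set problem for $G$ can be solved in polynomial time, given an oracle which solves it for the graphs $G_A$, $A\in\mathcal A$.*

*(b) $P(G)$ is a projection of a polyhedron defined by a linear system of size $O(n^{33}\sigma)$ and one constraint $\mu\in M(H')$, where $H'$ is a graph with $O(n^2)$ nodes.*

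**Proof:** Suppose first that $G$ has no clique cutset, and apply Theorem 3.3. There are $O(n)$ nonempty particles, and each induces a graph in situation (11). We solve their problems by (12), and then solve (14) as a weighted matching problem [10]. Propositions 5.1 and 5.3 describe $P(G)$ by a system of size $O(n^{32}\sigma)$ and the matching polytope of a graph with $O(n)$ nodes.

In general, Tarjan's algorithm [23] decomposes $G$ along clique cutsets into at most $n$ induced subgraphs without clique cutsets. It also reduces the weighted stable set problem for $G$ to polynomially many such problems on induced subgraphs of these. This proves (a).

By a theorem of Chvátal [8], $x\in P(G)$ if and only if the restriction of $x$ to each of these subgraphs lies in its stable set polytope. The product of their matching polytopes is the matching polytope of a disjoint union. This proves (b). □

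### 5.3 Distance Levels

We can now answer the question with which we began.

**Corollary 5.5** *Fix $k$. Suppose that each node $v$ has a radius $r(v)\ge1$ such that*
$$\alpha(N_{r(v)}(v))\le2\qquad\text{and}\qquad\alpha(N_i(v))\le k\ \text{ for }1\le i<r(v).$$
*Then the weighted stable set problem is polynomially solvable, and $P(G)$ has a formulation consisting of a system of polynomial size and one matching polytope on $O(n^2)$ nodes. If $r(v)\ge2$ for all $v$, then $P(G)$ has a compact formulation.*

**Proof:** Suitable radii can be found in polynomial time. The ball $N_0(v)\cup\cdots\cup N_{r(v)-1}(v)$ is a cell whose levels around $v$ have bounded stability number. By [21, Sections 4 and 5.1] it has a polynomial algorithm and a compact formulation. If $r(v)\geq 2$, it contains every edge at $v$. Apply Theorems 5.4 and 5.2. □

The radii need not be bounded. For $k=3$ the class already contains all claw-free graphs and all subdivided claws.

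Finally, fix $R\ge2$ and a set $\Pi\subseteq\mathbf Z_+^R$ which is closed downwards. Let $\mathcal G(\Pi)$ be the class of graphs in which $(\alpha(N_1(v)),\ldots,\alpha(N_R(v)))\in\Pi$ for every node $v$. For finite $\Pi$, the polynomial solvability below also follows from [5].

**Theorem 5.6** *Suppose that $R=2$ or that $\Pi$ is finite.*

*(a) If $(2,3,\ldots,3)\notin\Pi$, then the weighted stable set problem is polynomially solvable on $\mathcal G(\Pi)$, and the class has compact formulations.*

*(b) If $(2,3,\ldots,3)\in\Pi$ and $(3,3,\ldots,3)\notin\Pi$, then the problem is polynomially solvable, but the class has no compact formulations.*

*(c) If $(3,3,\ldots,3)\in\Pi$, then the problem is NP-hard.*

**Proof:** In cases (a) and (b), each node $v$ has a level $N_r(v)$ with $1\le r\le R$ and stability number at most two. Take the enclosed ball as a cell. In case (a) we can choose $r\ge2$ unless $N(v)$ is a clique. Two adjacent nodes whose neighbour sets are cliques form a cell, so in case (a) we can cover all edges as well.

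It remains to treat the balls. If $\Pi$ is finite, they have bounded stability number, and so have polynomially many stable sets. If $R=2$, we need only consider a ball $N[v]$. Let $D$ consist of its nodes $u$ with $\alpha(N_2(u))\le2$. A stable set of $N[v]$ which meets $D$ has at most three nodes, so these sets can be listed. The graph induced by $N[v]-D$ is claw-free, and in case (a) it is a disjoint union of cliques. So the ball has a polynomial algorithm. In case (a) it also has a compact formulation, by taking the convex hull of a union [1]. Theorems 5.2 and 5.4 now give the positive assertions.

For the negative part of (b), we use a standard degree reduction, as in [24]. In $K_m$, with $m$ even, replace each node by a path on $2m-3$ nodes, and attach its $m-1$ edges to distinct odd-numbered nodes of the path. Then insert $2R+2$ new nodes in each edge. The perfect matching polytope of the resulting graph projects onto that of $K_m$. It is a face of the stable set polytope of the line graph. This line graph has $O(m^2)$ nodes and is claw-free, and its levels $N_i(v)$ with $i\le R$ have at most three nodes. So it belongs to $\mathcal G(\Pi)$. By [22], every formulation of the perfect matching polytope of $K_m$ has size $2^{\Omega(m)}$.

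For (c), the stable set problem is NP-hard for graphs of maximum degree three [13]. Inserting $2R$ new nodes in each edge raises the stability number by exactly $R|E|$ [20]. In the resulting graph, every level $N_i(v)$ with $i\le R$ has at most three nodes. □

In this last graph, the two ends of any edge have at most three outside neighbours. So Theorem 5.4(a) fails if cells are allowed to have $\alpha(N(A))\le3$, unless $P=NP$. This remains so when the cells have at most two nodes and cover all edges.
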